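\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.7in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Nm}{Nm}
\newcommand{\Iu}{I_{\cup}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}
\title{The Exact Range of Unique and Union Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
The \emph{unique information} ($UI$) satisfies a triangle inequality, and so defines a distance between sources of information about a common target. We show that every finite metric space occurs exactly in this way, on finite alphabets that depend on the space. We also find the exact range of the \emph{union information} of $n$ sources. It consists of the monotone set functions that vanish on the empty set and are submodular on pairs of sets with at most one common element. If the synergies of all pairs are recorded along with their unique informations, the range has a polyhedral closure, but it is closed only for $n\le3$. The cause is a constraint on minimum synergy distributions that follows from no valid linear inequality among these quantities.
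\end{abstract}

\tableofcontents

\section{Introduction}
Let Alice hold a random variable $S$, the \emph{target}, and let $n\ge2$ other parties hold \emph{sources} $Y_1,\dots,Y_n$. In the source model for secret key agreement~\cite{maurer}, any of these parties may be cast as Bob and any other as Eve. Each casting has a \emph{unique information} $UI(S;Y_a\backslash Y_b)$~\cite{broja}, which bounds the one-way key rate from above~\cite{allerton}. Rauh, Banerjee, Olbrich and Jost~\cite[Proposition~2]{source} discovered that different castings are related by a triangle inequality,
\begin{equation}\label{eq:triangle}
UI(S;Y_a\backslash Y_b)\le UI(S;Y_a\backslash Y_k)+UI(S;Y_k\backslash Y_b),
\end{equation}
and used it to compare the $UI$ with upper bounds on the two-way key rate. It follows from~\eqref{eq:triangle} that
\begin{equation}\label{eq:dist}
d_{ab}=UI(S;Y_a\backslash Y_b)+UI(S;Y_b\backslash Y_a)
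\end{equation}
is a pseudometric. We ask \emph{exactly which pseudometrics arise}, including those with many tight triangles.

The question has a form that involves more than two sources at a time. The \emph{union information} $\Iu(A)$ of a set $A$ of sources~\cite{gk,kolchinsky} is the least information about $S$ that they can carry jointly, given their individual channels. Its values on sets of size at most two are equivalent to the unique informations. When the sources are functions of $S$, it is their joint entropy. The range of the joint entropy obeys non-Shannon inequalities~\cite{zy}, and for $n\ge4$ even its closure is not polyhedral~\cite{matus}.

In this paper, we show that allowing noisy sources removes these difficulties. All alphabets are finite, with no bound on their sizes. We prove the following.
\begin{itemize}
\item A set function $f$ is a union information if and only if it is monotone, $f(\emptyset)=0$, and $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ whenever $|A\cap B|\le1$ (Theorem~\ref{thm:union}).
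\item Every finite pseudometric is of the form~\eqref{eq:dist}, with any chosen point represented by a constant source (Theorem~\ref{thm:metric}).
\item One joint distribution can realize a given pseudometric approximately while making the synergy of every pair arbitrarily small. For $n\ge4$ this cannot always be done exactly (Theorem~\ref{thm:synergy}).
\end{itemize}
The first two results describe the ranges themselves, so they rule out nonlinear and conditional constraints as well as linear ones. The third shows that the distinction matters. It rests on a constraint that is \emph{essentially conditional}, in the sense that Kaced and Romashchenko~\cite{kr} introduced for entropies.

Earlier work gives necessary conditions on these measures~\cite{broja,gk,reconsidering,source,kolchinsky}, studies the minimizing distributions~\cite{rsj}, and treats the Gaussian case~\cite{gauss}; see~\cite{review} for a survey. We know of no published converse to~\eqref{eq:triangle}. Rauh~\cite{sharing} used secret sharing to build distributions with prescribed information terms. For the algorithmic information distance, embedding questions were raised by Hutter~\cite{hutter}, and Hou~\cite{hou} embedded all finite complete bipartite graphs up to scale and a bounded error. The tools that we borrow are credited where they are used.

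\section{The Union Information and its Properties}
Let $(S,Y_1,\dots,Y_n)\sim P$, let $Y_0$ be constant, and take logarithms to base two. For $A\subseteq[n]=\{1,\dots,n\}$, a \emph{coupling} is a distribution $Q$ of $S$ and $Y_A=(Y_a)_{a\in A}$ with $Q_{SY_a}=P_{SY_a}$ for all $a\in A$. The union information is
\[
\Iu(A):=\min_Q I_Q(S;Y_A),
\]
where $Q$ runs over the couplings. The unique, shared and synergistic informations of~\cite{broja} are
\begin{align*}
UI(S;Y_a\backslash Y_b)&=\Iu(\{a,b\})-I(S;Y_b),\\
SI(S;Y_a,Y_b)&=I(S;Y_a)+I(S;Y_b)-\Iu(\{a,b\}),\\
CI(S;Y_a,Y_b)&=I(S;Y_aY_b)-\Iu(\{a,b\}).
\end{align*}
For the constant source, $UI(S;Y_a\backslash Y_0)=I(S;Y_a)$ and $UI(S;Y_0\backslash Y_a)=0$.

\subsection{Basic properties}
We use three properties. The first is immediate, and the other two are proved in the appendix.
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item\label{P:mono} (\textit{Monotonicity}). $\Iu(\emptyset)=0$, and $\Iu(A)\le\Iu(B)$ for $A\subseteq B$.
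\item\label{P:glue} (\textit{Gluing inequality}). If $|A\cap B|\le1$, then $\Iu(A\cup B)+\Iu(A\cap B)\le\Iu(A)+\Iu(B)$.
\item\label{P:cone} (\textit{Sums and multiples}). The vectors $\big(\Iu(A),I(S;Y_A)\big)_{A\subseteq[n]}$ of all distributions on finite alphabets form a convex cone.
\end{enumerate}
Property~\ref{P:glue} for $A=\{a,k\}$ and $B=\{k,b\}$, together with Property~\ref{P:mono}, gives back~\eqref{eq:triangle}. It is an analogue of the triangle inequality for diversities~\cite{diversities}.

\subsection{The unique information as a distance}
\begin{definition}
A matrix $u=(u_{ab})_{0\le a,b\le n}$ with nonnegative entries is \emph{admissible} if, with $w_a:=u_{a0}$,
\[
u_{aa}=u_{0a}=0,\qquad w_b+u_{ab}=w_a+u_{ba},\qquad u_{ab}\le u_{ak}+u_{kb}\qquad\text{for all }a,b,k.
\]
\end{definition}
The matrix $UI(S;Y_a\backslash Y_b)$ is admissible; the middle equation is the consistency condition of~\cite{broja}. Taking $k=0$ gives $u_{ab}\le w_a$. The formulas
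\begin{equation}\label{eq:ud}
d_{ab}=u_{ab}+u_{ba},\qquad u_{ab}=\tfrac12(d_{ab}+d_{a0}-d_{b0})
\end{equation}
define a bijection between admissible matrices and pseudometrics on $\{0,\dots,n\}$. Under it, $I(S;Y_a)=d_{a0}$, and $SI(S;Y_a,Y_b)=\frac12(d_{a0}+d_{b0}-d_{ab})$ is the Gromov product based at the constant source.

Give the arc $(a,b)$ the cost $u_{ba}$. For $A\subseteq[n]$, the \emph{Steiner cost} $\tau(A)$ is the least total cost of a set of arcs on $\{0,\dots,n\}$ along which every element of $A$ can be reached from $0$. The function $\tau$ is subadditive, and the minimum is attained on a tree directed away from $0$. Adding the vertices of this tree one at a time and using Properties~\ref{P:mono} and~\ref{P:glue}, we get
\begin{equation}\label{eq:upper}
\Iu(A)\le\tau(A)\quad\text{for all sources whose matrix of unique informations is }u.
\end{equation}
If the paths to $a$ and $b$ in such a tree separate at $k$, the cost is at least $w_k+u_{bk}+u_{ak}=w_b+u_{kb}+u_{ak}\ge w_b+u_{ab}$. The path $0,b,a$ has this last cost, so
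\begin{equation}\label{eq:taupair}
\tau(\{a,b\})=w_b+u_{ab}.
\end{equation}

\section{The Range of the Union and Unique Informations}
In this section, we prove that the conditions above are sufficient.

\begin{theorem}\label{thm:union}
A real function $f$ on the subsets of $[n]$ is the union information of some $(S,Y_1,\dots,Y_n)$ on finite alphabets if and only if $f(\emptyset)=0$, $f$ is nondecreasing, and
\begin{equation}\label{eq:f}
f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad\text{whenever }|A\cap B|\le1.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:metric}
A matrix equals $\big(UI(S;Y_a\backslash Y_b)\big)_{0\le a,b\le n}$ for some $(S,Y_1,\dots,Y_n)$ on finite alphabets if and only if it is admissible. Equivalently, every pseudometric on $\{0,\dots,n\}$ is of the form~\eqref{eq:dist} with $Y_0$ constant.
\end{theorem}

Both follow from a construction that attains all the bounds~\eqref{eq:upper} at once.

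\begin{proposition}\label{prop:steiner}
For every admissible $u$ with integer entries, there are a prime $p$ and $(S,Y_1,\dots,Y_n)$ on finite alphabets such that $UI(S;Y_a\backslash Y_b)=u_{ab}\log p$ for all $0\le a,b\le n$, and $\Iu(A)=\tau(A)\log p$ for all $A\subseteq[n]$.
\end{proposition}

The idea is that $Y_a$ reveals the part of $S$ indexed by a random set $L_a$. The $UI$ chooses a new coupling for each pair. We therefore need laws for which each pair $(L_a,L_b)$ can be coupled with a prescribed overlap, while no possible values of the sets overlap too much. We first describe the overlaps by partial bijections, and then turn these into random subsets of one finite set.

\subsection{Partial bijections that record a distance}\label{sec:stacks}
Let $\ell_{ab}$ and $r_a$, for $a,b\in[n]$, be nonnegative integers with
\[
\ell_{aa}=0,\qquad \ell_{ab}\le\ell_{ak}+\ell_{kb},\qquad \ell_{ab}-\ell_{ba}=r_a-r_b,
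\]
and let the integer $T\ge1$ bound all of them. The set $E_a$ consists of $r_a$ \emph{spare} positions and of one \emph{stack} for every ordered pair of distinct elements of $[n]$. Each stack has positions at depths $1,\dots,5T$, with depth $1$ at the top. Thus $|E_a|=c+r_a$, where $c:=5Tn(n-1)$.

For $a\ne b$, define a partial bijection $\varphi_{ab}$ from $E_a$ to $E_b$ as follows.
\begin{itemize}
\item In stack $(a,b)$, it is undefined on the top $\ell_{ab}$ positions, and it sends depth $j>\ell_{ab}$ to depth $j-\ell_{ab}$.
\item In stack $(b,a)$, it sends depth $j\le5T-\ell_{ba}$ to depth $j+\ell_{ba}$. In all other stacks it preserves depths.
\item It sends the remaining $\ell_{ba}+r_a$ positions of $E_a$ bijectively onto the bottom $\ell_{ab}$ positions of stack $(a,b)$ and the $r_b$ spare positions of $E_b$.
\end{itemize}
We choose the last bijections so that $\varphi_{ba}=\varphi_{ab}^{-1}$.

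A \emph{walk} $\gamma$ is a sequence $a_0,\dots,a_m$ in $[n]$ with consecutive terms distinct. Let $\varphi_\gamma$ be the composition of the maps along it, and call $|E_{a_0}\setminus\dom\varphi_\gamma|$ its \emph{loss}. Let $x_{ab}(\gamma)$ be the number of steps $a\to b$ minus the number of steps $b\to a$, and put $s_{ab}(\gamma)=x_{ab}(\gamma)\ell_{ab}$. Recording the crossings of each edge is an idea familiar from homology covers of graphs~\cite{ags}. Summing over the steps gives
\begin{equation}\label{eq:sum}
\textstyle\sum_{a\ne b}s_{ab}(\gamma)=r_{a_0}-r_{a_m}.
\end{equation}
The walk leaves any set that contains $a_0$ but not $a_m$ once more often than it enters it. Hence
\begin{equation}\label{eq:path}
a_m\text{ can be reached from }a_0\text{ along arcs }(a,b)\text{ with }x_{ab}(\gamma)\ge1.
\end{equation}

\begin{lemma}\label{lem:stack}
Every walk from $a$ to $b$ has loss at least $\ell_{ab}$. For every walk $\gamma$ of loss at most $T$:
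\begin{enumerate}[label=(\roman*)]
\item a position in $\dom\varphi_\gamma$ at depth $j\le2T$ of a stack $(a,b)$ is sent to depth $j-s_{ab}(\gamma)$ of the same stack;
\item the loss is at least $\sum_{a\ne b}\max\{s_{ab}(\gamma),0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) and (ii) by induction on the length; length zero is trivial. Let $\gamma'$ be $\gamma$ without its last step. Its loss is also at most $T$, so (ii) and~\eqref{eq:sum} give $s_{ab}(\gamma')\ge-2T$ for every stack. A position as in (i) is therefore at depth at most $4T$ before the last step. That step acts on it by one of the first two rules, which proves (i).

Depths are positive. By (i), the top $\min\{s_{ab}(\gamma),2T\}$ positions of stack $(a,b)$ thus lie outside $\dom\varphi_\gamma$ whenever $s_{ab}(\gamma)>0$. As the loss is less than $2T$, each of these minima equals $s_{ab}(\gamma)$. This proves (ii).

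The first assertion is trivial if the loss exceeds $T$. Otherwise it follows from (ii), \eqref{eq:path} and the triangle inequality for $\ell$.
\end{proof}

\subsection{A labelling lemma}
We state the next step in a form that also serves Section~\ref{sec:synergy}. Let $\Omega_1,\dots,\Omega_n$ be disjoint finite sets. Let $\Gc$ be a collection of partial bijections, each from some $\Omega_a$ to a different $\Omega_b$, that is closed under inverses. A \emph{chain} is a composition of zero or more maps in $\Gc$. Some nonempty subsets of the sets $\Omega_a$ are declared \emph{solid}, in such a way that $g(X)$ is solid whenever $g\in\Gc$ and $X\subseteq\dom g$ is solid.

A \emph{gluing} is a set $\Gamma$ covered by the images of injections $\iota_a:\Omega_a\to\Gamma$, where $a$ runs over a subset of $[n]$, such that for distinct $a,b,k$:
\begin{enumerate}[label=(G\arabic*)]
\item the partial bijection $\iota_b^{-1}\iota_a$ belongs to $\Gc$;
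\item if $X\subseteq\Omega_k$ is solid and $\iota_kX\subseteq\iota_a\Omega_a\cup\iota_b\Omega_b$, then $\iota_kX$ lies in $\iota_a\Omega_a$ or in $\iota_b\Omega_b$.
\end{enumerate}

\begin{lemma}\label{lem:label}
For every $M\ge1$, there are a finite set $\Lambda$ and laws $\mu_a$ on the injections $\Omega_a\to\Lambda$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every gluing has a random injection $\lambda:\Gamma\to\Lambda$ such that $\lambda\iota_a\sim\mu_a$, the law of $(\lambda\iota_a,\lambda\iota_b)$ depends only on $a$, $b$ and $\iota_b^{-1}\iota_a$, and each $\lambda(x)$ takes each value with probability at most $1/M$.
\item Let $\lambda_a,\lambda_b$ lie in the supports of $\mu_a,\mu_b$. If $\lambda_a(X)=\lambda_b(X')$ with $X,X'$ solid, then $\lambda_b^{-1}\lambda_a$ agrees on $X$ with a chain.
\end{enumerate}
\end{lemma}
The points of each solid set will share a secret that describes the set up to chains. This is a probabilistic form of the valuation functions that Hubi\v{c}ka, Kone\v{c}n\'y and Ne\v{s}et\v{r}il~\cite{hkn} use to extend partial automorphisms of finite structures.
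\begin{proof}
Fix a set $N$ of \emph{names} with $|N|\ge\max\{M,\sum_a|\Omega_a|\}$. A \emph{placement} of a nonempty $V\subseteq N$ is an injection of $V$ into some $\Omega_a$ with solid image. Placements $\pi,\pi'$ of $V$ are \emph{equivalent} if $\pi'=g\pi$ for a chain $g$. For a large $m$, encode the equivalence classes by distinct elements of $\mathbb{Z}_m$. A \emph{label} is a name together with one \emph{share} in $\mathbb{Z}_m$ for every $V$ that contains the name. Let $\Lambda$ be the set of labels.

Given a gluing, choose an injection $\nu:\Gamma\to N$ uniformly at random. If $V=\nu\iota_aX$ with $X$ solid, the \emph{secret} of $V$ is the class of the placement $(\nu\iota_a)^{-1}|_V$. If this $V$ also lies in $\nu\iota_b\Omega_b$, then by (G1) its preimage in $\Omega_b$ is solid and gives the same secret. Independently for each $V$, draw its $|V|$ shares uniformly, subject to their sum being the secret if $V$ has one. Let $\lambda(x)$ be the name $\nu(x)$ with its shares.

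Let $\Gamma'$ be the union of one or two of the sets $\iota_a\Omega_a$. It is itself a gluing. We claim that $\lambda|_{\Gamma'}$ has the law that the construction gives for $\Gamma'$. The injection $\nu|_{\Gamma'}$ is uniform. If $V\not\subseteq\nu\Gamma'$, then one share of $V$ is unseen, so the shares seen in $\Gamma'$ are uniform and independent. If $V\subseteq\nu\Gamma'$ has a secret, then by (G2) it lies in a single set $\nu\iota_a\Omega_a$ of the gluing $\Gamma'$, so it has the same secret there. This proves the claim. Define $\mu_a$ by the gluing that consists of $\Omega_a$ alone. A gluing of two sets is determined up to isomorphism by $\iota_b^{-1}\iota_a$, and $\nu(x)$ is uniform on $N$. This gives (i).

In (ii), let $V$ be the set of names in $\lambda_a(X)=\lambda_b(X')$. These labels contain all shares of $V$. Their sum is the class of the placement of $V$ onto $X$, and also that of its placement onto $X'$. The two placements are thus equivalent, which is (ii).
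\end{proof}

\subsection{Attaining the Steiner costs}
The sets $E_a$ have $c$ elements too many. To remove this excess, we need a known fact about generic subspaces. It goes back to Lov\'asz~\cite{lovasz} for $c=1$; see~\cite{rw,bgm} for general $c$. A short proof is given in the appendix.

\begin{lemma}\label{lem:generic}
Let $\Lambda$ be a finite set and $1\le c\le|\Lambda|$. There are a prime $p$ and a subspace $K\subseteq\F_p^\Lambda$ with the following property, where $K_L$ denotes the vectors of $K$ supported in $L$. For every $A\subseteq[n]$ and all sets $L_a\subseteq\Lambda$ $(a\in A)$ of size at least $c$, there is a partition of $A$ into blocks $B$ such that
\[
\dim\sum_{a\in A}K_{L_a}=\sum_B\Big(\Big|\bigcup_{a\in B}L_a\Big|-c\Big).
\]
In particular, $\dim K_L=|L|-c$ when $|L|\ge c$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:steiner}]
Use Section~\ref{sec:stacks} with $\ell_{ab}=u_{ab}$, $r_a=w_a$ and $T=1+\sum_aw_a$, so that $\tau\le T$. Apply Lemma~\ref{lem:label} with $\Omega_a=E_a$, $\Gc=\{\varphi_{ab}\}$, $M=1$, and all nonempty subsets solid. We claim that if $A\ne\emptyset$, and $L_a$ is the image of any $\lambda_a$ in the support of $\mu_a$, then
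\begin{equation}\label{eq:big}
\Big|\bigcup_{a\in A}L_a\Big|\ge c+\tau(A).
\end{equation}
We may assume that the union has at most $c+T$ elements. Then $|L_a\setminus L_b|\le T<c$ for $a,b\in A$. By Lemma~\ref{lem:label}(ii), $\lambda_b^{-1}\lambda_a$ is a restriction of $\varphi_\gamma$ for a walk $\gamma$ from $a$ to $b$, and this walk has loss at most $T$. By Lemma~\ref{lem:stack}(i), a label that $\lambda_a$ puts at depth at most $2T$ of some stack can occur under $\lambda_b$ only in that same stack.

Fix $o\in A$, and let $\gamma_i$ be the walk obtained in this way from $i\in A$ to $o$. Let $R$ be the set of arcs $(a,b)$ such that $x_{ba}(\gamma_i)\ge1$ for some $i\in A$. By~\eqref{eq:path}, every element of $A$ can be reached from $o$ along $R$. For each $(a,b)\in R$, choose such an $i$. Then $s_{ba}(\gamma_i)\ge u_{ba}$, so by Lemma~\ref{lem:stack}(i) the top $u_{ba}$ positions of stack $(b,a)$ in $E_i$ lie outside $\dom\varphi_{\gamma_i}$. Their labels under $\lambda_i$ are therefore not in $L_o$. Different arcs use different stacks, and so give disjoint sets of labels. The union thus has at least $c+w_o+\sum_{(a,b)\in R}u_{ba}$ elements. Since $w_o$ is the cost of the arc $(0,o)$, this proves~\eqref{eq:big}.

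Take $p$ and $K$ from Lemma~\ref{lem:generic}. Let $S$ be a uniformly random linear functional on $K$, and let
\[
Y_a=\big(\lambda_a,\;S|_{K_{L_a}}\big),
\]
where the $\lambda_a\sim\mu_a$ are independent of each other and of $S$. Then $I(S;Y_a)=w_a\log p$.

Under any coupling, $Y_A$ determines $S$ on the subspace $\sum_{a\in A}K_{L_a}$. By Lemma~\ref{lem:generic} and~\eqref{eq:big}, this subspace has dimension at least $\sum_B\tau(B)\ge\tau(A)$. At most $p^{\dim K-\tau(A)}$ values of $S$ are then compatible with $Y_A$, so
\begin{equation}\label{eq:lower}
\Iu(A)\ge\tau(A)\log p.
\end{equation}
For $a\ne b$, glue $E_a$ to $E_b$ along $\varphi_{ab}$. Lemma~\ref{lem:label}(i) gives a joint law of $(\lambda_a,\lambda_b)$ with $|L_a\cup L_b|=c+w_b+u_{ab}$. Draw this pair independently of $S$. Then $(Y_a,Y_b)$ is a function of the pair and of $S|_{K_{L_a\cup L_b}}$, so $\Iu(\{a,b\})\le(w_b+u_{ab})\log p$. By~\eqref{eq:taupair} and~\eqref{eq:lower}, equality holds, that is, $UI(S;Y_a\backslash Y_b)=u_{ab}\log p$. Now~\eqref{eq:upper} gives equality in~\eqref{eq:lower} for every $A$.
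\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:union} and~\ref{thm:metric}]
Necessity was shown in the previous section. In both theorems the conditions define a rational polyhedral cone, which is generated by integer points. By Property~\ref{P:cone}, it suffices to realize a positive multiple of each integer point. For Theorem~\ref{thm:metric} this is Proposition~\ref{prop:steiner}.

Let $f$ be an integer point for Theorem~\ref{thm:union}. Form a graph on the subsets of $[n]$ by joining $B$ to $C$ whenever $B\subsetneq C$ and $|B|\le1$, with length $f(C)-f(B)$. In its path pseudometric, the distance from $\emptyset$ to $C$ is $f(C)$. Let $u$ be the admissible matrix~\eqref{eq:ud}, with $\emptyset$ in the role of $0$. Say that a step from $B$ to a neighbour $C$ costs $\max\{f(C)-f(B),0\}$. By~\eqref{eq:ud}, the cost of any arc is the least cost of a path between its ends, and so is an integer. Apply Proposition~\ref{prop:steiner} to $u$, and keep the sources indexed by singletons. It remains to show that $\{\{a\}:a\in A\}$ has Steiner cost $f(A)$.

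Going from $\emptyset$ to $A$ and then to each singleton in $A$ costs $f(A)$. Conversely, take any set of arcs that reaches these singletons. Replace its arcs by cheapest paths and extract a tree rooted at $\emptyset$. This does not raise the cost. Grow the tree one vertex at a time, and let $U\subseteq[n]$ be the union of the vertices present. A step from $B$ to a subset of $B$ leaves $U$ unchanged. Any other step goes from some $B\subseteq U$ with $|B|\le1$ to some $C\supseteq B$. The set $C'=(C\setminus U)\cup B$ meets $U$ exactly in $B$, so~\eqref{eq:f} and monotonicity give
\[
f(U\cup C)-f(U)\le f(C')-f(B)\le f(C)-f(B).
\]
Thus $f(U)$ never exceeds the cost paid so far. At the end $U\supseteq A$, so the cost is at least $f(A)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:union}, every polymatroid is a union information, including those that violate the non-Shannon inequalities. A union information also need not be submodular. For $n=4$, the function with values $1,2,2,3$ on sets of size $1,2,3,4$ satisfies~\eqref{eq:f}, but violates submodularity on any two sets of size three.
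\end{remark}

\section{Minimum Synergy and Bounds on Secret Key Rates}\label{sec:synergy}
The optimal couplings for different pairs need not be marginals of one joint distribution. We now ask whether they can be. Following~\cite{source}, a distribution with $CI(S;Y,Z)=0$ is said to have \emph{minimum synergy}.

Let $\Rc_n$ be the set of all pairs $(d,\sigma)$ that arise on finite alphabets, where $d$ is the pseudometric~\eqref{eq:dist} on $\{0,\dots,n\}$ and $\sigma=(CI(S;Y_a,Y_b))_{1\le a<b\le n}$. A point of $\Rc_n$ records the whole bivariate decomposition of every pair of sources.

\begin{theorem}\label{thm:synergy}
The closure of $\Rc_n$ is the cone of all $(d,\sigma)$ with $d$ a pseudometric and $\sigma\ge0$. The set $\Rc_n$ contains the interior of this cone. It is closed if and only if $n\le3$.
\end{theorem}

\subsection{A constraint on minimum synergy distributions}
\begin{proposition}\label{prop:rigid}
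Let $(S,Y,Z,W,W')\sim P$ with $CI(S;Y,Z)=0$. Suppose that
\[
I(S;Y|W)=I(S;Z|W)=0,\qquad I(S;W)=I(S;YZ),
\]
and that the same holds with $W'$ in place of $W$. Then $UI(S;W\backslash W')=0$.
\end{proposition}
We do not assume that $I(S;YZ|W)=0$. The proof compares $P$ with a second minimizer for which this does hold; see~\cite{rsj} for the structure of the set of minimizers.
\begin{proof}
Put $m=I(S;YZ)$. By assumption, this is the minimum over all couplings of $Y$ and $Z$. Let
\[
Q(s,w,y,z)=P(s,w)P(y|w)P(z|w).
\]
Its $(S,Y,Z)$-marginal is a coupling, so $m\le I_Q(S;YZ)\le I(S;W)=m$. Equality in the data processing inequality gives
\begin{equation}\label{eq:post}
Q(s|y,z)=P(s|w)\qquad\text{whenever }Q(w,y,z)>0.
\end{equation}
Next, let a fair coin $B$ decide whether $(S,Y,Z)$ is drawn from $P$ or from $Q$. The coin is independent of $S$, so $I(S;YZB)=m$ for the mixture. The mixture is again a coupling, so $I(S;YZ)\ge m$ and $I(S;B|YZ)=0$. Hence $P(s|y,z)=Q(s|y,z)$ whenever $P(y,z)Q(y,z)>0$.

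If $P(w,y,z)>0$, then $Q(w,y,z)>0$, and~\eqref{eq:post} gives $P(s|w)=P(s|y,z)$. The same argument applies to $W'$. Thus the posteriors of $S$ given $W$ and given $W'$ coincide almost surely. This common posterior $\Pi$ is a function of $W'$, and $S$--$\Pi$--$W$ is a Markov chain. Drawing $W$ afresh from $P_{W|\Pi}$ gives a coupling with $I(S;W|W')=0$.
\end{proof}

\subsection{Making all synergies small}
The next proposition shows that this constraint disappears if its hypotheses hold only approximately.

\begin{proposition}\label{prop:approx}
For every admissible $u$ and every $\epsilon>0$, there is $(S,Y_1,\dots,Y_n)$ on finite alphabets with $|UI(S;Y_a\backslash Y_b)-u_{ab}|\le\epsilon$ for all $0\le a,b\le n$, and $CI(S;Y_a,Y_b)\le\epsilon$ for all $1\le a<b\le n$.
\end{proposition}
This time each source is a list of candidates for a hidden point. Two lists have a large overlap, within which the point is uniform. Three lists meet only in that point, so the overlaps of different pairs do not interfere.
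\begin{proof}
By Property~\ref{P:cone}, we may assume that $u$ has integer entries. Put $m_{ab}=w_a+u_{ba}=m_{ba}$ and $w^*=\max_aw_a$. Use Section~\ref{sec:stacks} with $\ell_{ab}=u_{ba}$, $r_a=w^*-w_a$ and $T=w^*+1$. With $D=c+w^*$, we have $|E_a|=D-w_a$ and $|\dom\varphi_{ab}|=D-m_{ab}$. Let $q>n$ be a prime. Terms $O(1)$ below are bounded independently of $q$.

\emph{Step 1: the maps.} Let $\Omega_a=\F_q^{E_a}\times\F_q$. For $z\in\F_q^{E_a}$ supported in $\dom\varphi_{ab}$, let $\varphi_{ab}z\in\F_q^{E_b}$ be obtained by moving the coordinates along $\varphi_{ab}$. Let $\Gc$ consist of all maps
\begin{equation}\label{eq:g}
\big(v+z,\;\kappa(v+z)\big)\mapsto\big(v'+\varphi_{ab}z,\;\kappa'(v'+\varphi_{ab}z)\big),\qquad z\text{ supported in }\dom\varphi_{ab}.
\end{equation}
Here $a\ne b$, $v\in\F_q^{E_a}$, $v'\in\F_q^{E_b}$, and $\kappa,\kappa'$ are polynomials of degree at most $D$. The map~\eqref{eq:g} acts on differences of first components by $\varphi_{ab}$. In the domain of a chain along a nontrivial walk $\gamma$, first components therefore differ by vectors supported in $\dom\varphi_\gamma$, and they determine the second components. By Lemma~\ref{lem:stack}, a chain from $\Omega_a$ to $\Omega_b$, $a\ne b$, is defined on at most $q^{D-m_{ab}}$ points.

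\emph{Step 2: solid sets.} Let $\Pc_a$ be the space of functions $(x,t)\mapsto\beta t+\kappa(x)$ on $\Omega_a$, with $\beta\in\F_q$ and $\deg\kappa\le D$. Its dimension is at most $\delta:=1+\binom{2D}{D}$. Call a nonempty $X\subseteq\Omega_a$ solid if, whenever a product of two functions in $\Pc_a$ vanishes on $X$, one of the factors does. On the domain and the image of~\eqref{eq:g}, the spaces $\Pc_a$ and $\Pc_b$ both restrict to the polynomials of degree at most $D$ in $z$. Hence $\Gc$ preserves solid sets. Each domain is the common zero set of some functions in $\Pc_a$. Therefore
\begin{equation}\label{eq:solid}
\text{a solid set covered by the domains of two maps in $\Gc$ lies in one of them.}
\end{equation}

Apply Lemma~\ref{lem:label} with $M=q^{D+1}$. We claim that for $a\ne b$, the images $L_a,L_b$ of any $\lambda_a,\lambda_b$ in the supports of $\mu_a,\mu_b$ satisfy
\begin{equation}\label{eq:overlap}
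|L_a\cap L_b|\le4^\delta q^{D-m_{ab}}.
\end{equation}
Start with $X=L_a\cap L_b$, assumed nonempty. If $\lambda_a^{-1}X$ is not solid, it is covered by the zero sets of two functions in $\Pc_a$, neither of which vanishes on all of it. Replace $X$ by the part that corresponds to the larger of the two pieces. This keeps at least half of $X$, and strictly enlarges the subspace of $\Pc_a$ that vanishes on $\lambda_a^{-1}X$. Proceed likewise if $\lambda_b^{-1}X$ is not solid. After at most $2\delta$ steps, both preimages are solid. Lemma~\ref{lem:label}(ii) and Step~1 now give~\eqref{eq:overlap}.

\emph{Step 3: a random gluing.} Identify $\F_q^{E_a}$ with an extension field of $\F_q$, and let $\Nm_a$ be its norm. This is a polynomial of degree $|E_a|\le D$ that vanishes only at $0$. For each $a$, choose $v_a\in\F_q^{E_a}$ and a polynomial $\kappa_a$ of degree at most $D$, all uniformly and independently. For $b\in[n]\setminus\{a\}$, viewed also as an element of $\F_q$, set
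\[
\kappa_{ab}(x)=\kappa_a(x)+b\,\Nm_a(x-v_a).
\]
Let $g_{ab}=g_{ba}^{-1}$ be the map~\eqref{eq:g} with data $(v_a,v_b,\kappa_{ab},\kappa_{ba})$, and let $o_a=(v_a,\kappa_a(v_a))$. Then $g_{ab}(o_a)=o_b$. For $b\ne k$, the domains of $g_{ab}$ and $g_{ak}$ meet only in $o_a$.

Identify the sets $\Omega_a$ along all the maps $g_{ab}$. The classes are $\{o_1,\dots,o_n\}$, pairs $\{x,g_{ab}(x)\}$, and single points. Hence each $\Omega_a$ injects into the quotient, with $\iota_b^{-1}\iota_a=g_{ab}$. By~\eqref{eq:solid}, the quotient is a gluing. Label it by Lemma~\ref{lem:label}(i), and put
\[
Y_a=\lambda\iota_a,\qquad S_0=Y_1(o_1)=\dots=Y_n(o_n).
\]

Given the gluing, $Y_a$ has law $\mu_a$. So $Y_a$ is independent of $o_a$, which is uniform on $\Omega_a$. Given $Y_a$, the variable $S_0$ is thus uniform on $q^{D+1-w_a}$ values.

The four entries of $(v_a,v_b,\kappa_{ab},\kappa_{ba})$ are independent and uniform. For $z$ supported in $\dom\varphi_{ab}$, adding $(z,\varphi_{ab}z,0,0)$ preserves both their law and the map $g_{ab}$. Given $g_{ab}$, the point $o_a=(v_a,\kappa_{ab}(v_a))$ is therefore uniform on $\dom g_{ab}$. By Lemma~\ref{lem:label}(i), $o_a$--$g_{ab}$--$(Y_a,Y_b)$ is a Markov chain, and $g_{ab}=Y_b^{-1}Y_a$. Given $(Y_a,Y_b)$, the variable $S_0$ is thus uniform on $q^{D-m_{ab}}$ values.

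\emph{Step 4: hashing.} As in privacy amplification~\cite{bbcm}, let $h:\Lambda\to[M]$ be an independent, uniformly random function, and put $S=(h,h(S_0))$. If a variable $X$ is independent of $h$ and all its probabilities are at most $1/j$, where $j\le M$, then the expected collision probability of $h(X)$ given $h$ is at most $2/j$. By Jensen's inequality, $H(h(X)|h)\ge\log j-1$. Apply this to $S_0$, whose probabilities are at most $1/M$, and to its conditional laws from Step~3. Counting values gives matching upper bounds. We obtain $H(h(S_0)|h)=\log M+O(1)$ and
\begin{equation}\label{eq:mi}
I(S;Y_a)=w_a\log q+O(1),\qquad I(S;Y_aY_b)=(m_{ab}+1)\log q+O(1).
\end{equation}

Under any coupling of $Y_a$ and $Y_b$, with images $L_a$ and $L_b$, the second component of $S$ lies in $h(L_a)\cap h(L_b)$. For fixed $L_a$ and $L_b$, the average size of this set over all $h$ is at most
\[
|L_a\cap L_b|+|L_a||L_b|/M\le(4^\delta+1)Mq^{-m_{ab}},
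\]
by~\eqref{eq:overlap} and $m_{ab}\le w_a+w_b$. The values of $S$ compatible with $(Y_a,Y_b)$ thus form a fraction at most $(4^\delta+1)q^{-m_{ab}}$ of its alphabet. Since $H(S)$ is within one bit of its maximum,
\begin{equation}\label{eq:un}
\Iu(\{a,b\})\ge m_{ab}\log q-O(1).
\end{equation}

Scale by $1/\log q$, using Property~\ref{P:cone}. For large $q$, \eqref{eq:mi}, \eqref{eq:un} and $\Iu(\{a,b\})\le I(S;Y_aY_b)$ prove the proposition with $\epsilon=2$. Applying this to $ju$, for an integer $j\ge2/\epsilon$, and scaling by $1/j$ gives the general case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synergy}]
By Property~\ref{P:cone}, $\Rc_n$ is a convex cone, and it lies in the stated cone. By Proposition~\ref{prop:approx}, its closure contains every $(d,0)$. Let $Y_a,Y_b$ be independent uniform bits, let $S=Y_a\oplus Y_b$, and let the other sources be constant. This gives $d=0$ and a unit vector $\sigma$. The first assertion follows. The second holds because a convex set in finite dimension contains the interior of its closure.

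A pseudometric on at most four points is a nonnegative combination of cut pseudometrics~\cite{dl}. The cut that separates $A\subseteq[n]$ from the other points is realized with $\sigma=0$ by a uniform bit $S$, with $Y_a=S$ for $a\in A$ and the other sources constant. So $\Rc_n$ is the whole cone for $n\le3$.

For $n\ge4$, let $d$ be the path metric of the complete bipartite graph with parts $\{1,2\}$ and $\{0,3,4\}$, and place any further points at $0$. By~\eqref{eq:ud},
\[
u_{13}=u_{23}=u_{14}=u_{24}=0,\qquad w_3=w_4=w_2+u_{12}=2,\qquad u_{34}=1.
\]
If $(d,0)$ were in $\Rc_n$, then $(Y,Z,W,W')=(Y_1,Y_2,Y_3,Y_4)$ would satisfy the hypotheses of Proposition~\ref{prop:rigid}, because $I(S;Y_a|Y_b)=UI(S;Y_a\backslash Y_b)+CI(S;Y_a,Y_b)$. This would give $u_{34}=0$, a contradiction.
\end{proof}

The point $(d,0)$ in the last paragraph satisfies every linear inequality that is valid on $\Rc_n$. Hence Proposition~\ref{prop:rigid} does not follow from these inequalities.

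\subsection{Upper bounds on the two-way secret key rate}
The two-way key rate is bounded above by the intrinsic information $I(S;Y\!\downarrow\!Z)=\min_{P_{Z'|Z}}I(S;Y|Z')$~\cite{mw}, and by $B_1(S;Y|Z)=\min_{P_{Z'|SYZ}}\big[I(S;Y|Z')+I(SY;Z'|Z)\big]$~\cite{ga}. By~\cite[Theorem~7]{source},
\[
UI(S;Y\backslash Z)\le B_1(S;Y|Z)\le I(S;Y\!\downarrow\!Z)\le I(S;Y|Z).
\]
The two ends of this chain differ by $CI(S;Y,Z)$. From Proposition~\ref{prop:approx} we obtain:

\begin{corollary}
For every admissible $u$ and every $\epsilon>0$, there is one distribution of $(S,Y_1,\dots,Y_n)$ on finite alphabets such that $B_1(S;Y_a|Y_b)$, $I(S;Y_a\!\downarrow\!Y_b)$ and $I(S;Y_a|Y_b)$ are within $\epsilon$ of $u_{ab}$ for all distinct $a,b\in[n]$.
\end{corollary}
The corollary concerns these upper bounds only. It gives no lower bound on the key rates.

\section{Conclusion}
For one target and arbitrary finite alphabets, the unique informations between $n$ sources range over a copy of the metric cone. Their union informations range over the cone defined by monotonicity and the gluing inequality. Once the pairwise synergies are included, the closure of the range is still polyhedral, but from four sources on some boundary points are missing. We have not determined all the missing points. Our alphabets are also very large, and we do not know how small they can be made.

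\appendix
\begin{proof}[Proof of Property~\ref{P:glue}]
Let $A\cap B=\{k\}$, or put $k=0$ if the sets are disjoint. Optimal couplings for $A$ and for $B$ agree on $(S,Y_k)$. Join them so that $Y_A$ and $Y_B$ are independent given $(S,Y_k)$. Then
\[
I(S;Y_AY_B|Y_k)=H(Y_AY_B|Y_k)-H(Y_A|SY_k)-H(Y_B|SY_k)\le I(S;Y_A|Y_k)+I(S;Y_B|Y_k).
\]
Adding $2I(S;Y_k)$ to both sides gives the claim.
\end{proof}

\begin{proof}[Proof of Property~\ref{P:cone}]
Take two independent systems, and form the target $(S,S')$ and the sources $(Y_a,Y'_a)$. Mutual informations add. Under any coupling, $S$ and $S'$ are independent, so
\[
I(SS';Y_AY'_A)\ge I(S;Y_AY'_A)+I(S';Y_AY'_A)\ge I(S;Y_A)+I(S';Y'_A).
\]
The right side is at least the sum of the two union informations, and the product of optimal couplings attains this sum.

For $0<t<1$, let $B$ be an independent bit with $\Pr(B=1)=t$. Let $S_t$ equal $S$ if $B=1$, and a new symbol otherwise. Keep the sources. Then $I(S_t;Y_A)=tI(S;Y_A)$. Under any coupling for the target $S_t$, which determines $B$,
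\[
I(S_t;Y_A)\ge I(S_t;Y_A|B)=t\,I(S_t;Y_A|B=1)\ge t\,\Iu(A),
\]
since conditioning on $B=1$ gives a coupling for $S$. An optimal coupling for $S$, with $B$ independent of it, attains this bound. Sums and these multiples generate all positive multiples, and a constant target gives zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
We take $K=\ker G$ for a $c\times|\Lambda|$ matrix $G$. For each family $(L_a)_{a\in A}$, consider the map
\[
\Psi_G:\ \bigoplus_a\Qb^{L_a}\to\Qb^\Lambda\oplus(\Qb^c)^A,\qquad(z_a)\mapsto\Big(\sum_az_a,\ (Gz_a)_a\Big).
\]
Choose an integer matrix $G$ with all $c\times c$ minors nonzero, such that each of these finitely many maps has the largest rank possible for a rational matrix. This only requires avoiding the zeros of finitely many nonzero polynomials. With $U=\sum_aK_{L_a}$, we have $\dim U=\sum_a(|L_a|-c)-\dim\ker\Psi_G$. Reduction modulo a large prime preserves the ranks and keeps the minors nonzero. It thus suffices to prove the formula over $\Qb$, which we do by induction on $|A|$. The empty family is trivial.

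The matrix $G$ maps $\Qb^{L_a}$ onto $\Qb^c$ with kernel $K_{L_a}\subseteq U$. So there is a linear map $\rho_a:\Qb^c\to\Qb^\Lambda/U$ with $\rho_a(Gz)=z+U$ for $z\in\Qb^{L_a}$.

Suppose first that all $\rho_a$ equal one map $\rho$. Let $L=\bigcup_aL_a$, and write $z\in K_L$ as $\sum_az_a$ with $z_a\in\Qb^{L_a}$. Then $z+U=\rho(Gz)=0$. Hence $U=K_L$, and the formula holds with one block.

Otherwise, there are $y\in\Qb^c$ and a linear functional $\xi$ on $\Qb^\Lambda/U$ such that $t_a=\xi(\rho_a(y))$ is not constant in $a$. Let $(z_a)\in\ker\Psi_G$ and $e\in\Lambda$, and define $G'$ by $G'z=z(e)y$. For $\epsilon\ne0$, the vector $\big(0,(z_a(e)y)_a\big)$ lies in the image of $\Psi_{G+\epsilon G'}$. It must also lie in the image of $\Psi_G$, since otherwise $\Psi_{G+\epsilon G'}$ would have larger rank for small rational $\epsilon\ne0$. So there are $z'_a\in\Qb^{L_a}$ with $\sum_az'_a=0$ and $Gz'_a=z_a(e)y$. This gives $\sum_az_a(e)\rho_a(y)=0$. Applying $\xi$, for every $e$, we get $\sum_at_az_a=0$.

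Thus $\ker\Psi_G$ is invariant under $(z_a)\mapsto(t_az_a)$, and hence under every polynomial in this map. In particular, it is invariant under setting $z_a=0$ outside a level set $B$ of $t$. This means that $U$ is the direct sum of $\sum_{a\in B}K_{L_a}$ and $\sum_{a\in A\setminus B}K_{L_a}$. The induction hypothesis applies to both parts.
\end{proof}

\end{document}
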